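\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\EI}{\mathbb E_{\mathcal I}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Large deviations of the glow]{The glow of complex Hadamard matrices: large deviations and edge exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The glow of a complex Hadamard matrix $H\in M_N(\mathbb T)$ is the law of $\Omega=\langle a,Hb\rangle$, with $a,b\in\mathbb T^N$ uniform. We study its tail $P(|\Omega|\geq tN^{3/2})$, with $t\in(0,1)$ fixed and $N\to\infty$. We prove that this tail is at least $(1-t^2)^{N+o(N)}$, for all complex Hadamard matrices and all $t$, and that this bound is attained by suitable matrices of order $N=4^n$. Near the edge, universality breaks down. For the Walsh matrices the tail is $(1-t^2)^{(3/4+o(1))N}$, in the limit $N\to\infty$ followed by $t\to1$, and no sequence of complex Hadamard matrices has an exponent smaller than $3/4$.
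\end{abstract}

\maketitle

\tableofcontents

\section*{Introduction}

A matrix $H\in M_N(\mathbb T)$ is complex Hadamard when $U=H/\sqrt N$ is unitary. The Fourier matrices $F_G$ of the finite abelian groups are of this type, and among them are the Walsh matrices $W_N$, which correspond to $G=\mathbb Z_2^n$.

Multiply the rows and columns of $H$ by independent uniform phases, and add up the entries. The law of the resulting variable $\Omega=\langle a,Hb\rangle$ is Banica's glow \cite{ba1}, \cite{ba2}. It lives on the disk of radius $N^{3/2}$. The boundary is reached when both $b$ and $Ub$ have unimodular entries, and Idel and Wolf deduced from symplectic topology that such vectors always exist \cite{iwo}. For $H=F_G$ they parametrize the $G$-patterned complex Hadamard matrices, whose counting is one of the motivations in \cite{ba2}.

The results of \cite{ba2} concern moments of fixed order, and so the scale $|\Omega|\sim N$. There the glow is asymptotically Gaussian, with a universal first correction. That paper ends by asking for a universal law behind these expansions, and for the glow of the Walsh matrices. We consider here both questions at the scale $N^{3/2}$ of the counting problems, through the tail:
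$$T_H(t)=P\big(|\Omega|\geq tN^{3/2}\big),\qquad 0<t<1$$

If $U$ is replaced by a Haar unitary, the average tail is $(1-t^2)^{N-1}$. Our first result is that, at exponential order, this is the dimmest possible glow.

\bigskip

\noindent {\bf Theorem A.} {\em For any sequence of complex Hadamard matrices with $N\to\infty$, and any fixed $t\in(0,1)$, we have:
$$\liminf_{N\to\infty}\frac1N\log T_H(t)\geq\log(1-t^2)$$
There is a sequence, with $N=4^n$, for which the limit exists and equals $\log(1-t^2)$, for all $t\in(0,1)$.}

\bigskip

The second result is that, as far as the exponent at the edge is concerned, the Walsh matrices are the brightest.

\bigskip

\noindent {\bf Theorem B.} {\em For any $\beta>0$ there is $t_0<1$ such that, for any sequence of complex Hadamard matrices with $N\to\infty$, and any fixed $t\in(t_0,1)$:
$$\limsup_{N\to\infty}\frac1N\log T_H(t)\leq\Big(\frac34-\beta\Big)\log(1-t^2)$$
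For the Walsh matrices, $N=2^n$, we have, with $C$ an absolute constant:
$$\liminf_{N\to\infty}\frac1N\log T_{W_N}(t)\geq\frac34\log(1-t^2)-C$$
For the Fourier matrices of prime order, this lower bound holds with $7/8$ in place of $3/4$.}

\bigskip

Thus the edge exponent always lies in $[3/4,1]$, and both endpoints occur. In particular, no law depending only on $N$ describes the far tail of all the glows.

The comparison between structured and random matrices goes back to Golay's ergodicity postulate \cite{gol}, and to Marinari, Parisi and Ritort \cite{mpr}, who also noticed that arithmetic configurations can spoil it at low temperature. On the rigorous side, the Ising free energy for orthogonally invariant couplings is computed at high temperature in \cite{fwu}, \cite{fmw}, and at all temperatures in the preprint \cite{oai}. For deterministic matrices, iterations of bounded length are known to behave universally \cite{dls}, \cite{wzf}. The work closest to ours is \cite{fmw}, where the free energy is reached through Langevin dynamics, under a rapid mixing condition. Theorem A concerns each individual Hadamard matrix, at all temperatures, and uses no mixing estimate. By Theorem B, its inequality can be strict.

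Regarding the proofs, for Theorem A we cool a Langevin dynamics slowly. Whenever its entropy production stops, it satisfies equations of TAP type, in the spirit of \cite{ppo}, \cite{szi}. The key point is that for spins on the circle these equations have only the trivial solution, whatever the temperature. For Theorem B we cover the set of near-extremal pairs $(a,b)$ scale by scale. We show that a degeneracy which makes this set large at one scale makes it small at a dual scale.

Sections 1-2 contain the study of the dynamics. Theorem A is proved in 3, along with an application to counting, and Theorem B is proved in 4. Some open questions are listed in 5.

\section{Diffuse operators}

We fix a sequence of complex Hadamard matrices with $N\to\infty$, and omit $N$ from the notation. Constants $C$ never depend on $N$. We set $\langle x,y\rangle=\sum\bar x_iy_i$, and write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_2$ for the Hilbert-Schmidt norm.

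In this section operators on $\mathbb C^N$ are only real-linear. They are $N\times N$ matrices of $2\times2$ real blocks, and ``diagonal'' means block-diagonal. A random operator is called bounded if its norm is at most a deterministic constant $C$. It is called \emph{diffuse} if in addition:
$$\E\sum_{ij}|X_{ij}|^4=o(N)$$

Both $U,U^*$ are diffuse, and so is any bounded $X$ with $\E\|X\|_2^2=o(N)$. The property is stable under sums, and under multiplication by bounded diagonal operators. It implies $\E\sum_i|X_{ii}|^2=o(N)$.

We use two standard facts on Lipschitz functions of a standard Gaussian vector $G$. With $G_u=uG+\sqrt{1-u^2}\,G'$, where $G'$ is an independent copy:
\begin{equation}\label{gauss}
\begin{gathered}
\E|F-\E F|^4\leq C\,\E\|\nabla F\|^4\\
\Cov(F,F')=\int_0^1\E\,\nabla F(G_u)\cdot\nabla F'(G)\,du
\end{gathered}
\end{equation}

Results such as the following one are known when the diagonal entries are independent, see \cite{afa}. We need to allow dependence.

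\begin{lemma}\label{words}
Let $D_1,\ldots,D_r$ be bounded diagonal operators, which are $C$-Lipschitz functions of $G$ for the norm $\|\cdot\|_2$, and satisfy $\|\E D_n\|_2^2=o(N)$. Then $W=V_0D_1V_1\ldots D_rV_r$ is diffuse, for any $V_n\in\{U,U^*\}$.
\end{lemma}

\begin{proof}
We can assume $\E D_n=0$, and we use induction on $r$. Write $W=X_nD_nY_n$, so that $X_n,Y_n$ are diffuse. By the Leibniz rule:
$$\|\nabla W_{ij}\|^2\leq C\sum_n\sum_l|(X_n)_{il}|^2|(Y_n)_{lj}|^2$$

The matrix $(|(Y_n)_{lj}|^2)$ has bounded row and column sums, hence bounded norm. Thus \eqref{gauss} gives:
$$\E\sum_{ij}|W_{ij}-\E W_{ij}|^4\leq C\sum_n\E\sum_{il}|(X_n)_{il}|^4=o(N)$$

It remains to show that $\|\E(D_1Y_1)\|_2^2=o(N)$. For $n\geq2$ write $Y_1=Z_nD_nY_n$, with $Z_n$ diffuse. By \eqref{gauss} we have:
$$\E(D_1Y_1)=\sum_{n\geq2}\int_0^1\E(R_nY_n)\,du,\qquad R_n=\sum_\alpha\partial_\alpha D_1(G_u)\,Z_n\,\partial_\alpha D_n(G)$$

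Here $|(R_n)_{il}|\leq C|(Z_n)_{il}|\sum_\Gamma|\Gamma_{il}|$, where $\Gamma$ runs over the 16 matrices obtained by pairing the gradient of a given entry of $(D_1)_{ii}$ with that of a given entry of $(D_n)_{ll}$. Each $\Gamma$ is a product of two Jacobians, so it is bounded, and $\sum|\Gamma_{il}|^4\leq CN$. Cauchy-Schwarz gives $\E\|R_n\|_2^2=o(N)$, uniformly in $u$.
\end{proof}

Consider now a family $(z^\alpha)$ of random vectors in $\mathbb C^N$. Let $\mathcal A$ be the algebra of operators $\diag(A(z_i^{\alpha_1},\ldots,z_i^{\alpha_m}))$, where $A:\mathbb C^m\to M_2(\mathbb R)$ is bounded, Lipschitz, independent of $N$, and satisfies $A(uv)=uA(v)u^{-1}$ for $u\in\mathbb T$. Let $\mathcal A'$ be the same algebra for $(U^*z^\alpha)$, and set $\mathcal B=U\mathcal A'U^*$. Both $\mathcal A,\mathcal B$ contain $\mathbb C$, and are stable under transposition.

\begin{definition}\label{free}
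The family $(z^\alpha)$ is called free when:
\begin{enumerate}
\item For $A\in\mathcal A\cup\mathcal B$ there is $\tau(A)\in\mathbb C$ with $\|\E A-\tau(A)\|_2^2=o(N)$. We say that $A$ is centered if $\tau(A)=0$.
\item The words $B_1A_1B_2\ldots A_{r-1}B_r$, with $r\geq1$ and with centered letters $A_n\in\mathcal A$, $B_n\in\mathcal B$, are diffuse.
\end{enumerate}
\end{definition}

For $C$-Lipschitz functions of a Gaussian vector, (2) follows from (1), by Lemma \ref{words}. We denote by $\mathcal L$ the span of the scalars and of the words in (2), multiplied on the right by arbitrary elements of $\mathcal A$ in the case of the words. Part (2) of the next result is a form of free subordination \cite{bia}.

\begin{lemma}\label{sub}
For a free family, the following hold.
\begin{enumerate}
\item If $X,X'\in\mathcal L$, then $XX'^t$ is a scalar plus a diffuse operator.
\item Let $A,B$ be strictly lower triangular matrices of fixed size, with entries in $\mathcal A,\mathcal B$ respectively, and set $J=(1-A-B)^{-1}$. There is a strictly lower triangular complex matrix $\kappa$ such that, with $g=(1-A-\kappa)^{-1}$, the entries of $J-g$ are diffuse, and those of $g^{-1}J$ are in $\mathcal L$.
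\end{enumerate}
\end{lemma}

\begin{proof}
(1) By centering the letters and by induction on the length, any word is an element of $\mathcal A$ plus a diffuse operator. So $XX'^t=c+A+\text{diffuse}$, with $c\in\mathbb C$ and $A\in\mathcal A$ centered. Then:
$$\E\|A\|_2^2=\E\Tr(X'^tA^tX)+o(N)$$

Each term of $X'^tA^tX$ is either diffuse, or a centered element of $\mathcal A$. Thus $\E\|A\|_2^2=o(N)$, and $A$ is diffuse.

(2) Set $Y=B-\kappa$, $\Gamma=\tau(g)$ and $T=Y(1-\Gamma Y)^{-1}$, with $\tau$ applied entrywise. The equation $\tau(T)=0$ reads:
$$\kappa=\tau(B)+\tau(Y\Gamma Y)+\tau(Y\Gamma Y\Gamma Y)+\ldots$$

Each entry on the right involves only entries of $\kappa$ strictly closer to the diagonal, so this can be solved recursively. With $g^\circ=g-\Gamma$ we have $1-gY=(1-g^\circ T)(1-\Gamma Y)$, and therefore:
$$J=g+gY(1-gY)^{-1}g=g+g\sum_{r\geq0}T(g^\circ T)^rg$$

The sum is finite, and $T,g^\circ$ have centered entries in $\mathcal B,\mathcal A$. Both claims follow.
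\end{proof}

We can now prove a state evolution result, of the same kind as those obtained for real matrices in \cite{dls}, \cite{wzf}. Functions $\mathbb C\to\mathbb C$ act on vectors entrywise, $W$ is a standard Brownian motion in $\mathbb R^{2N}$, and $\nu_0$ is the measure $\pi^{-N}e^{-\|z\|^2}dz$.

\begin{proposition}\label{evol}
Let $\varphi_s,\psi_s:\mathbb C\to\mathbb C$ commute with rotations, have bounded first and second derivatives, and be piecewise constant in $s$, with finitely many pieces. Then the solution $(z(s))_{s\geq0}$ of
$$dz=\big(\varphi_s(z)+U\psi_s(U^*z)\big)ds+dW,\qquad z(0)\sim\nu_0$$
is a free family.
\end{proposition}

\begin{proof}
The Euler scheme of step $\eta$ has mean square error at most $C\eta N$ on bounded intervals, and both conditions in Definition \ref{free} are stable under such approximations. So it is enough to treat a recursion
$$z^0=G^0,\qquad z^{n+1}=\varphi_n(z^n)+U\psi_n(U^*z^n)+G^{n+1}$$
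where the $G^n$ are independent isotropic Gaussian vectors. We prove by induction on $n$ that any finite number of solutions, driven by real linear combinations of independent copies of the noise, form up to time $n$ a free family. This is clear at $n=0$. Everything being $C$-Lipschitz in the noise, only condition (1) has to be checked at time $n+1$.

For each solution, the Jacobian of $(z^0,\ldots,z^{n+1})$ with respect to its noise is $J=(1-A-B)^{-1}$. Here $A,B$ are subdiagonal, with entries $\varphi_l'(z^l)$ and $U\psi_l'(U^*z^l)U^*$, for $l\leq n$. Take $\kappa$ from Lemma \ref{sub}, and set $w^0=z^0$ and:
$$w^{l+1}=z^{l+1}-\varphi_l(z^l)-\sum_{m\leq l}\kappa_{l+1,m}z^m$$

The Jacobian of $w$ is $g^{-1}J$, with entries in $\mathcal L$. Let $y$ be a fixed complex linear combination of the vectors $w^l$ of all our solutions, and $\lambda_i=\re y_i$. By rotation invariance $\E\lambda_i=0$. By \eqref{gauss}, for smooth $F$ with bounded derivatives:
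$$\E\,\lambda_iF(\lambda_i)=\int_0^1\E\big[F'(\lambda_i)\,\nabla\lambda_i(G_u)\cdot\nabla\lambda_i(G)\big]du$$

The scalar product is a sum of entries of blocks $(XX'^t)_{ii}$, where $X,X'$ belong to the space $\mathcal L$ of a family with twice as many solutions, taken up to time $n$. By the induction hypothesis and Lemma \ref{sub} (1), it converges to a constant independent of $i$, in mean square and on average over $i$.

Thus the characteristic function of $\lambda_i$ satisfies $\phi_i'(\xi)=-c\xi\phi_i(\xi)+o(1)$, on average over $i$. It follows that, outside a set of $o(N)$ indices $i$, the joint law of the $w_i^l$ converges to one rotation-invariant Gaussian law. The $z_i^l$ being fixed Lipschitz functions of the $w_i^l$, they have as well a common rotation-invariant limit law. A $2\times2$ matrix commuting with rotations is a complex scalar, so we get (1) for $\mathcal A$. The same argument applies to $U^*z$, and gives (1) for $\mathcal B$.
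\end{proof}

\section{The Langevin dynamics}

The von Mises law of parameter $w\in\mathbb C$ is the law on $\mathbb T$ with density proportional to $e^{2\re(\bar aw)}$. Its mean $M(w)$ is a positive multiple of $w$. We will need:

\begin{lemma}\label{circle}
We have the following estimates:
\begin{enumerate}
\item $|M(w)|\leq2|w|(1-|M(w)|^2)$.
\item If $\|h\|^2\leq N$ and $a\in\mathbb T^N$ is uniform, $P(\re\langle a,h\rangle\geq tN)\leq(1-t^2)^{N/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda(\lambda)=\frac1N\log\E e^{\lambda\re\langle a,h\rangle}$, for $\lambda\geq0$. Under the tilted measure, integration by parts gives $\E\re(\bar a_ih_i)=\lambda\E(\im(\bar a_ih_i))^2$. By Cauchy-Schwarz we get $\Lambda'\leq\lambda(1-\Lambda'^2)$, which at $N=1$ is (1). Writing $\lambda=t/(1-t^2)$, this reads $\Lambda'\leq t$, and integrates to $\Lambda\leq\lambda t+\frac12\log(1-t^2)$. Markov's inequality gives (2).
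\end{proof}

Fix $k>0$, and define $t\in(0,1)$ by $k^2=t/(1-t^2)$. We set:
$$\ell(v)=\log\int_{\mathbb T}e^{2k\re(\bar av)}da,\qquad f(v)=\frac12\nabla\ell(v)=kM(kv)$$

The function $f$ is bounded, along with all its derivatives. With $D$ standing for relative entropy, consider the following functional, on laws on $\mathbb C^N$:
$$\mathcal F_k(\nu)=\int L_k\,d\nu-D(\nu\|\nu_0),\qquad L_k(z)=\sum_i\ell(z_i)+\sum_i\ell((U^*z)_i)$$

Up to an additive constant this is $-D(\nu\|\mu)$, with $\mu\propto e^{L_k}\nu_0$. It is bounded above by $\log\E e^{k^2\|a+Ub\|^2}\leq4k^2N$, and is nondecreasing along the Langevin dynamics of $\mu$:
\begin{equation}\label{lang}
dz=(x+y-z)ds+dW,\qquad x=f(z),\quad y=Uf(U^*z)
\end{equation}

The aim of this section is the following result.

\begin{proposition}\label{relax}
Let $z(s)\sim\nu_s$ be as in Proposition \ref{evol}. Assume that \eqref{lang} holds for $s\geq s_0$, and that $\mathcal F_k(\nu_{s_0})\geq0$. Then, along a subsequence of values of $N$, and with $s$ integer:
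\begin{align*}
\lim_{s\to\infty}\lim_N\frac1N\,\E\re\langle z(s),x(s)+y(s)\rangle&=2k^2(1+t)\\
\lim_{s\to\infty}\lim_N\frac1N\,\E\langle x(s),y(s)\rangle&=k^2t
\end{align*}
\end{proposition}

We first construct a limit process. Let $J(s,u)=\partial z(s)/\partial z(u)$, so that $\partial_sJ=Q(s)J$, with $Q=-1+f'(z)+Uf'(U^*z)U^*$. For dyadic $\eta$ dividing $s-u$, set:
$$J^\eta(s,u)=(1+\eta Q(s-\eta))\ldots(1+\eta Q(u))$$

Both operators have norm at most $e^{C(s-u)}$. Since $\|x\|,\|y\|\leq k\sqrt N$, we have $\E\|z(s)\|^2\leq CN$ for all $s$. Hence, uniformly on windows of bounded length:
$$\E\|z(s)-z(u)\|^2\leq CN|s-u|,\qquad\E\|J-J^\eta\|_2^2\leq C\eta N$$

Pick an index $i$ uniformly at random, and record $z_i,y_i,J_{ii},J^\eta_{ii}$ at all dyadic times. Do the same for $z'=U^*z$, which solves \eqref{lang} with $U^*$ in place of $U$, and with $x'=U^*y$, $y'=U^*x$. Along a subsequence the laws of these records converge, and so do the numbers $\mathcal F_k(\nu_s)/N$, for $s\geq s_0$ integer.

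Now shift the time by integers tending to infinity, and take any subsequential limit. It extends to real times by continuity in $L^2$. We denote it by $z,y,j,j^\eta$, with $x=f(z)$, and we use primes for the second record. Its law is invariant under rotations, acting on the blocks by conjugation. Since $x,x'$ are bounded and the other variables are bounded in $L^2$, Proposition \ref{relax} amounts to the following equalities, in any such limit:
\begin{equation}\label{goal}
\E\,\bar zx=\E\,\bar z'x'=k^2(1+t),\qquad\E\,\bar xy=k^2t
\end{equation}

All the statements below hold as well with the two records exchanged.

\begin{lemma}\label{stat}
The limit process is stationary, and $(z,y)$ is reversible. If $\Delta$ is the increment over a fixed time interval, then $\E\,\overline{\Delta z}\Delta y=\E\,\overline{\Delta z'}\Delta x'$.
\end{lemma}

\begin{proof}
We work at finite $N$, on a window $[s,s+R]$. With $e=\nabla\log(d\nu_u/d\mu)$, the increase of $\mathcal F_k$ on this window is $\delta=\frac12\int\E\|e\|^2du$. As $\mathcal F_k/N$ is monotone and bounded, $\delta/N$ vanishes in our iterated limit.

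The laws $\nu_u$ are transported by the field $-e/2$, so their squared Wasserstein distances inside the window are at most $R\delta/2$. The drift being Lipschitz, solutions started from two of them can be coupled, for a time $R$, with mean square distance at most $C_R\delta$. The recorded quantities are Lipschitz in the path, and stationarity follows.

The reversed process solves \eqref{lang} with the extra drift $e$, and with another Brownian motion $\widetilde W$, see \cite{fol}. By Gronwall's lemma it is within $C_R\delta$, in mean square, of a solution started from $\nu_{s+R}$. This gives reversibility.

Finally, subtracting the two equations as in \cite{lzh} gives $2\Delta z=\Delta W-\Delta\widetilde W-\int e$. Thus $|\Delta z_i|^2$ is uniformly integrable in our limit, and so is $|\Delta z_i'|^2$. We can therefore pass to the limit in $\langle\Delta z,\Delta y\rangle=\langle\Delta z',\Delta x'\rangle$.
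\end{proof}

Let $\mathcal I$ be the shift-invariant $\sigma$-algebra of $(z,y)$. Up to null sets, it is contained in both the past and the future of any given time. In what follows $\sigma$ is a bounded real $\mathcal I$-measurable variable, and $F,G:\mathbb C\to\mathbb R$ are smooth, with bounded derivatives of all orders $\geq1$. We have a fluctuation-dissipation formula:

\begin{lemma}\label{fdt}
Let $R(s)=\E[\sigma\nabla F(z(s))^tj(s,0)\nabla G(z(0))]$.
\begin{enumerate}
\item The Laplace transform $\widehat R(\lambda)$, defined for large $\lambda$, extends analytically to $\lambda>0$, and tends to $2\E[\sigma\Cov_{\mathcal I}(F(z),G(z))]$ with $\lambda\to0$.
\item $\EI\nabla F(z)=2\EI[F(z)(z-x-y)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the following two variables, exchanged by time reversal:
$$M_\pm=\pm\big(G(z(s))-G(z(0))\big)-\int_0^s\Big(\nabla G(z)\cdot(x+y-z)+\frac12\Tr\nabla^2G(z)\Big)du$$

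At finite $N$ we have $M_+=\int\nabla G(z_i)\cdot dW_i$. So $M_+$ is orthogonal to the past of time $0$. Also, when $\sigma$ is a bounded continuous function of finitely many past values, Gaussian integration by parts gives:
$$\E[\sigma F(z(s))M_+]=\int_0^s\E\big[\sigma\nabla F(z(s))^tj(s,u)\nabla G(z(u))\big]du$$

Both facts pass to the limit, and then to invariant $\sigma$ by approximation. The right side becomes $\int_0^sR$. By reversibility $M_-$ is orthogonal to the future of time $s$, so:
$$\int_0^sR(u)du=\E[\sigma F(z(s))(M_+-M_-)]=\E[\sigma F(z(s))(M_++M_-)]$$

With $c(s)=\E[\sigma F(z(s))G(z(0))]$, the first equality gives $\widehat R(\lambda)=2(c(0)-\lambda\widehat c(\lambda))$. As $c$ is bounded, (1) follows from the mean ergodic theorem. For (2), take $G$ linear in the second equality, divide by $s$, and let $s\to0$.
\end{proof}

We can now identify the law of a single site.

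\begin{lemma}\label{cavity}
There are a constant $\gamma>0$ and a variable $X\in L^2(\mathcal I)$ such that, given $\mathcal I$, the law of $z$ has density proportional to $\exp(-\gamma|v|^2+2\re(\bar Xv)+\ell(v))$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{sub} (2) to the subdiagonal matrices with entries $1-\eta+\eta f'(z)$ and $\eta Uf'(U^*z)U^*$, taken at consecutive times of spacing $\eta$. The entries of $J(1-A-\kappa)-1$ are diffuse, so their diagonal blocks vanish in the limit. With $j_{nl}=j^\eta(n\eta,l\eta)$, the first column gives, almost surely, for $n\geq1$:
$$j_{n0}=j_{n1}\big(1-\eta+\eta f'(z(0))\big)+\sum_{l=1}^nj_{nl}\kappa_l$$

Since $j_{nn}=1$, these relations determine the scalars $\kappa_l$ recursively, and bound them uniformly in the time shift. So they do survive our second limit.

Consider the row vectors:
$$p_n=\E[\sigma\nabla F(z(n\eta))^tj_{n0}],\qquad q_n=\E[\sigma\nabla F(z(n\eta))^tj_{n0}f'(z(-\eta))]$$

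By stationarity, their generating series satisfy $p(\zeta)\omega(\zeta)=p_0+\eta\zeta q(\zeta)$, where $\omega=1-(1-\eta)\zeta-\sum\kappa_l\zeta^l$. Likewise $p^*\omega=1+\eta\zeta q^*$, where $p_n^*=\E j_{n0}$ and $q_n^*=\E[j_{n0}f'(z(-\eta))]$ are complex scalars, by rotation invariance. Eliminating the formal series $\omega$, we get:
$$p\,(1+\eta\zeta q^*)=(p_0+\eta\zeta q)\,p^*$$

Set $\zeta=e^{-\lambda\eta}$ with $\lambda$ large, multiply by $\eta$, and let $\eta\to0$. The series $\eta p,\eta q,\eta p^*,\eta q^*$ converge to Laplace transforms. Their entries are as in Lemma \ref{fdt}, with $G$ a coordinate of $v$ or of $f(v)$, because $f'$ is symmetric. We can therefore continue analytically, and let $\lambda\to0$. This gives, for some $c\in\mathbb C$ independent of $F,\sigma$:
$$2(1+c)\,\E[\sigma\Cov_{\mathcal I}(F,z)]=\chi\,\E\big[\sigma\big(\nabla F+2\Cov_{\mathcal I}(F,x)\big)\big]$$

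Here $\chi=\E|z-\EI z|^2$. By Lemma \ref{fdt} (2), with $F$ constant and then linear:
\begin{equation}\label{equi}
\EI(z-x-y)=0,\qquad\re\E\big[\overline{(z-\EI z)}(z-x-y)\big]=1
\end{equation}

In particular $\chi>0$. Set $\gamma=(1+c)/\chi$ and $X=\EI(\gamma z-x)$. We have obtained:
\begin{equation}\label{stein}
\EI\nabla F(z)=2\EI[F(z)(\gamma z-x-X)]
\end{equation}

Thus the conditional law $\pi$ solves $\nabla\pi=2(X+f(v)-\gamma v)\pi$, as a distribution. Such a solution is smooth, and is positive, since it solves a linear differential equation along each line. So $\gamma v$ is a gradient, which forces $\gamma\in\mathbb R$. Integrability gives $\gamma>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{relax}]
Set $\rho=1/\gamma-1$ and $w=kX/\gamma$. By Lemma \ref{cavity} and the definition of $\ell$, given $\mathcal I$ we can write $z=(X+ka)/\gamma+g$. Here $a$ is von Mises of parameter $w$, the variable $g$ is an independent complex Gaussian of variance $1/\gamma$, and $x=k\EI(a|z)$. With $m=M(w)$ and $q=\E|m|^2<1$, we obtain from this and \eqref{equi}:
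$$\EI x=km,\qquad\EI y=w/k+k\rho m$$

We also obtain:
$$d:=\E\big[\overline{(z-\EI z)}x\big]=k^2(1-q)(1+\rho)>0,\qquad\chi=(1+\rho)(1+d)$$

Averaging the identity in Lemma \ref{stat} over long intervals gives $\re\E[\overline{(z-\EI z)}y]=d'$. So \eqref{equi} reads $\chi=1+d+d'$, that is, $d'=\rho(1+d)$. Symmetrically, $d=\rho'(1+d')$. Hence $\rho,\rho'>0$ and $\rho\rho'<1$, and:
\begin{equation}\label{tap}
k^2(1-q)=\frac{\rho'}{1-\rho\rho'},\qquad k^2(1-q')=\frac{\rho}{1-\rho\rho'}
\end{equation}

At finite $N$ the time averages of $y$ and $x'$ have the same norm. Since $x'$ is bounded, Fatou's lemma and the ergodic theorem give $\E|\EI y|^2\leq k^2q'$. Using Cauchy-Schwarz, then Lemma \ref{circle} (1) with Jensen's inequality, and then \eqref{tap}:
\begin{align*}
k^2\sqrt{qq'}&\geq\re\E\big[\overline{\EI x}\,\EI y\big]=\E|m||w|+k^2\rho q\\
&\geq\frac{q}{2(1-q)}+k^2\rho q=k^2q\,\frac{1+\rho\rho'}{2\rho'}
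\end{align*}

Multiply this by the symmetric inequality. Since $(1+\rho\rho')^2>4\rho\rho'$, we get $qq'=0$, and then the two inequalities give $q=q'=0$.

Thus $X=0$, and $\rho=\rho'=t$ by \eqref{tap}, which gives the first part of \eqref{goal}. Finally, comparing \eqref{stein} with Lemma \ref{fdt} (2) gives $\E(y|z)=(1-\gamma)z=tz/(1+t)$. So $\E\,\bar xy=k^2t$.
\end{proof}

\section{The universal bound}

By rotation invariance we have, for $t'<t$:
\begin{equation}\label{rot}
P(\re\langle a,Ub\rangle\geq tN)\leq T_H(t)\leq C_{t,t'}P(\re\langle a,Ub\rangle\geq t'N)
\end{equation}

The inequality in Theorem A comes from the following local statement, applied slightly to the right of $t$. The entropy accounting in its proof is the usual one for annealing, as in \cite{jar}.

\begin{theorem}\label{lower}
For any $t\in(0,1)$, and any neighborhood $O\subset\mathbb C$ of $t$:
$$\liminf_{N\to\infty}\frac1N\log P\big(\Omega\in N^{3/2}O\big)\geq\log(1-t^2)$$
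\end{theorem}

\begin{proof}
Pass to a subsequence realizing the lower limit. Fix $\varepsilon>0$ and a large integer $R$. Let $k^2=t/(1-t^2)$, and set $k_r=rk/R$, with corresponding values $t_r$. Starting from $\nu_0$, we run \eqref{lang} with the parameters $k_1,\ldots,k_R$, one after the other.

The function $L_k$ is convex and increasing in $k$, with $L_0=0$ and $\partial_kL_k=\frac2k\re\langle z,x+y\rangle$. In particular our functional stays nonnegative. By Proposition \ref{relax}, after passing to a subsequence we can stop stage $r$ at a time independent of $N$, in such a way that the law $\nu$ at this time satisfies:
$$\mathcal F_{k_{r+1}}(\nu)-\mathcal F_{k_r}(\nu)\geq\frac kR\big(4k_r(1+t_r)-\varepsilon\big)N$$

We stop the last stage when $|\E\langle x,y\rangle-k^2tN|\leq\varepsilon N$. The functional does not decrease during the stages, and a primitive of $4k(1+t)$ with respect to $k$ is $2k^2(1+t)+\log(1-t^2)$. So, for $R$ large, the final law satisfies:
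$$\mathcal F_k(\nu)\geq\big(2k^2(1+t)+\log(1-t^2)-C_t\varepsilon\big)N$$

Given $z\sim\nu$, draw $a_i,b_j$ independently, von Mises of parameters $kz_i$ and $k(U^*z)_j$. Let $\Pi$ be the law of $(z,a,b)$, let $\pi$ be the law of $(a,b)$, and let $P$ be the uniform measure. By the Gibbs variational principle, applied to $z$ given $(a,b)$:
\begin{align*}
\mathcal F_k(\nu)&=2k\,\E\re\langle z,a+Ub\rangle-D(\Pi\|\nu_0\otimes P)\\
&\leq k^2\,\E\|a+Ub\|^2-D(\pi\|P)
\end{align*}

The mean of $\langle a,Ub\rangle$ given $z$ is $\langle x,y\rangle/k^2$. We deduce that:
$$D(\pi\|P)\leq(-\log(1-t^2)+C_t\varepsilon)N$$

The variance of $\langle a,Ub\rangle$ given $z$ is $O(N)$, by independence. The variance of $\langle x,y\rangle$ is $O(N)$ too, because it is a $C\sqrt N$-Lipschitz function of the Gaussian noise. So, for $\varepsilon$ small, the event $E$ in the statement satisfies $\pi(E)\to1$. We conclude by using $\pi(E)\log(1/P(E))\leq D(\pi\|P)+\log2$, and letting $\varepsilon\to0$.
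\end{proof}

Here is an application to the counting of patterned matrices.

\begin{proposition}
Fix $\varepsilon\in(0,1)$, and let $G$ be abelian, of order $N\to\infty$. For $b\in\mathbb T^G$ uniform, the matrix $(b_{g-h})$ is within Hilbert-Schmidt distance $\varepsilon N$ of $\sqrt NU_N$ with probability at least $(\varepsilon\sqrt{1-\varepsilon^2/4})^{N+o(N)}$.
\end{proposition}

\begin{proof}
Let $U=F_G/\sqrt N$ and $t=1-\varepsilon^2/2$. The distance is $\sqrt N\min_a\|a-Ub\|$, so it is at most $\varepsilon N$ on the event $\re\langle a,Ub\rangle\geq tN$. This event has probability at least $(1-t^2)^{N+o(N)}$. For each fixed $b$ it has probability at most $(1-t^2)^{N/2}$, by Lemma \ref{circle} (2).
\end{proof}

We now show that the bound is attained. The matrices are iterated products of Di\c t\u a type \cite{dit}, with random parameters, and the argument is modelled on Boltzmann's H-theorem.

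\begin{theorem}\label{sharp}
There are complex Hadamard matrices of orders $N=4^n$ such that $\frac1N\log T_H(t)\to\log(1-t^2)$, for all $t\in(0,1)$.
\end{theorem}

\begin{proof}
(1) \emph{Construction.} Let $M=2^n$. Starting from a uniform phase $V_0$, define random unitaries $V_n\in U_M$ by:
$$V_{n+1}=\Pi\,(2^{-1/2}F_2\otimes1)(V_n\oplus V_n')$$

Here $V_n'$ is an independent copy, and $\Pi$ is an independent uniform monomial unitary. Take $2M$ independent copies $V^i,\widetilde V^l$ of $V_n$, split $a,b\in\mathbb C^{M^2}$ into blocks $a^i,b^l\in\mathbb C^M$, and define $U$ by:
$$\langle a,Ub\rangle=\sum_{il}\overline{(V^ia^i)_l}\,(\widetilde V^lb^l)_i$$

This is a unitary of order $N=M^2$, with entries of modulus $1/M$.

(2) \emph{Occupation numbers.} For $y\in\mathbb C^M$ let $e(y)=(y^\alpha/\sqrt{\alpha!})\in\ell^2(\mathbb N^M)$, so that $\langle e(y),e(y')\rangle=e^{\langle y,y'\rangle}$. Fix $K>0$, and take $y=\sqrt KV_nb$, with $b\in\mathbb T^M$ uniform. By phase invariance $\E\,e(y)e(y)^*$ is diagonal, with entries:
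$$v_n(\alpha)=\E\prod_i\frac{|y_i|^{2\alpha_i}}{\alpha_i!}$$

Set $\phi_n=\frac1M\log\|v_n\|^2$, which is nonnegative since $v_n(0)=1$. The average of $e^{2K\re\langle a,Ub\rangle}$ over $a,b,U$ is the scalar product of $v_n^{\otimes M}$ with a rearrangement of itself, so it is at most $e^{N\phi_n}$. We claim that:
$$\lim\phi_n\leq\Psi(K):=\max_t\big(2Kt+\log(1-t^2)\big)$$

Granting this, Markov's inequality and a diagonal choice give deterministic matrices with $\E e^{2K\re\langle a,Ub\rangle}\leq e^{N\Psi(K)+o(N)}$, for all rational $K>0$. The Chernoff bound with $K\to t/(1-t^2)$, along with \eqref{rot} and Theorem \ref{lower}, gives then the result.

(3) \emph{Monotonicity.} The map $e(y)\mapsto e(2^{-1/2}F_2y)$ defines a unitary of $\ell^2(\mathbb N^2)$. The squared moduli of its entries form a matrix $R$ which is bistochastic on each level $\alpha_1+\alpha_2=p$, and whose row $(p,0)$ has the positive entries $2^{-p}\binom pj$. By construction $v_{n+1}$ is the symmetrization of $R^{\otimes M}(v_n\otimes v_n)$. Thus $\phi_n$ decreases, to a limit $\phi$.

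Observe that $e^{-KM}v_n$ is the law of a vector $\alpha$ whose entries, given $y$, are independent Poisson of means $|y_i|^2$. Their sum $|\alpha|$ is Poisson of mean $KM$. For $C$ large, the part of $v_n$ with $|\alpha|>CM$ has mass at most $e^{-2KM}$, and so contributes $o(1)$ to $v_{n+1}$.

The rest splits into $e^{O(\sqrt M)}$ orbits of $S_M$. An orbit is given by an empirical distribution $\pi$, with $O(\sqrt M)$ atoms, and has $e^{Mh(\pi)+o(M)}$ elements, where $h$ is the entropy. The restriction $v^\pi$ of $v_n$ to this orbit is constant, so $v^\pi\leq e^{o(M)}\|v^\pi\|(\sqrt\pi)^{\otimes M}$ entrywise. Hence, for some $\pi_n,\pi_n'$:
$$e^{M\phi_{n+1}}=\|v_{n+1}\|\leq e^{o(M)}\|v^{\pi_n}\|\,\|v^{\pi_n'}\|\,\big\|R(\sqrt{\pi_n}\otimes\sqrt{\pi_n'})\big\|^M$$

The first two norms on the right are at most $e^{M\phi_n/2}$, and the last one is at most $1$. So $\|v^{\pi_n}\|^2=e^{M\phi+o(M)}$, and the last norm tends to $1$.

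The means being bounded, we can assume $\pi_n\to\pi$ and $\pi_n'\to\pi'$ in $\ell^1$. Then $R$ preserves the norm of $\sqrt\pi\otimes\sqrt{\pi'}$. By equality in Jensen's inequality on the rows $(p,0)$, the product $\pi(j)\pi'(l)$ depends only on $j+l$. Thus $\pi$ is geometric. If $u\geq0$ is its mean, then $\liminf h(\pi_n)\geq h(\pi)=(1+u)\log(1+u)-u\log u$.

(4) \emph{Conclusion.} For each $\alpha$ in the orbit $\pi_n$ there is a set $S$ of $o(M)$ indices, outside of which the entries sum up to a fixed number $p=uM+o(M)$. There are $e^{o(M)}$ such sets. Writing $\sum_{i\notin S}|y_i|^2=KM\xi$, we get:
$$\|v^{\pi_n}\|_1\leq e^{o(M)}\max_S\E\big[e^{KM(1-\xi)}(KM\xi)^p/p!\big]$$

Lemma \ref{circle} (2), applied over an $\varepsilon$-net of the unit sphere of $\mathbb C^S$, gives $P(\xi\leq r)\leq e^{o(M)}(r+2\varepsilon)^{M/2}$, for any $\varepsilon>0$. Since $\|v^{\pi_n}\|^2$ is $\|v^{\pi_n}\|_1^2$ divided by the size of the orbit:
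$$\phi\leq\sup_{0<\xi\leq1}\Big(\log\xi+2K(1-\xi)+2u\log\frac{eK\xi}{u}-h(\pi)\Big)$$

Write $K\xi=t/(1-t^2)$. The sum of the last two terms is maximal at $u=t^2/(1-t^2)$, where it equals $\Psi(K\xi)$. Finally, $\log\xi+2K(1-\xi)+\Psi(K\xi)$ has derivative $\frac1\xi(1-\frac{2t}{1+t})>0$. So it is at most $\Psi(K)$, as claimed.
\end{proof}

\section{The edge}

In this section we write $x=(a,b)\in\mathbb T^{2N}$, and we use the normalized norm $|v|_N=\|v\|/\sqrt N$. Constants $C$ without index are absolute. We set:
$$E_\varepsilon=\big\{x\in\mathbb T^{2N}\,\big|\,|a-Ub|_N\leq\varepsilon\big\}$$

This is the event $\re\langle a,Ub\rangle\geq tN$, with $\varepsilon^2=2(1-t)$. Consider the complex $N\times2N$ matrix $A_x=i(1,-U)\diag(x)$. With $\sigma=\diag(1_N,-1_N)$, it satisfies:
\begin{equation}\label{frame}
AA^*=2,\qquad A\sigma A^*=0,\qquad|(A^*A-1)_{jl}|\leq N^{-1/2}
\end{equation}

Its restriction $L_x:\mathbb R^{2N}\to\mathbb C^N$, viewed as a real operator, is the differential of $x\mapsto a-Ub$. We begin with the lower bounds in Theorem B.

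\begin{proposition}\label{crystal}
Assume that there are points $x$ with $|a-Ub|_N\to0$ and $\dim\ker L_x\geq\alpha N-o(N)$. Then, for any $t\in(0,1)$:
$$\liminf_{N\to\infty}\frac1N\log T_H(t)\geq\Big(1-\frac\alpha4\Big)\log(1-t^2)-C$$
This applies to the Walsh matrices with $\alpha=1$, and to $F_p$ with $p$ prime with $\alpha=1/2$.
\end{proposition}

\begin{proof}
Let $d=\dim\ker L_x$ and $\varepsilon<1$. Set $\theta=\sqrt\varepsilon G+\varepsilon G'$, with $G,G'$ independent standard Gaussian vectors of $\ker L_x$ and $\mathbb R^{2N}$. With probability at least $1/2$ we have $|\theta|_N\leq C$ and $|L_x\theta|_N+|\theta^2|_N\leq C\varepsilon$. For $N$ large, this implies $xe^{i\theta}\in E_{C\varepsilon}$.

The density of $\theta$ is at most $\varepsilon^{-2N+d/2}$, and $\theta\mapsto e^{i\theta}$ is at most $C^N$-to-one on the ball $|\theta|_N\leq C$. So $P(E_{C\varepsilon})\geq C^{-N}\varepsilon^{2N-d/2}$, which gives the estimate.

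For $W_N$ there are $b\in\{\pm1\}^N$ with $\|Ub\|_\infty\to1$. These are the bent functions for $n$ even, and for $n$ odd this is a theorem of Schmidt \cite{sch}. With $a$ the vector of signs of $Ub$, we have $|a-Ub|_N\to0$. The range of $L_x$ lies in $i\mathbb R^N$, so $d\geq N$.

For $F_p$, the Legendre symbol $\chi$ satisfies $U\chi=c\chi$, with $c\in\{1,i\}$. Take $b=\chi+\delta_0$ and $a=cb$, so that $\|a-Ub\|\leq2$. The pairs of even real functions vanishing at $0$ form a space of dimension $p-1$. It is mapped by $L_x$ into $ic$ times the real functions having the parity of $\chi$. So $d\geq(p-3)/2$.
\end{proof}

For the upper bound we need a fact from linear algebra. This is the only place in the argument where the size of the entries of $U$ is used.

\begin{lemma}\label{schur}
For any $\beta>0$ there is $\delta_0>0$ such that the following holds, for $N\geq N(\beta)$. Let $A$ satisfy \eqref{frame}, and let $Z$ be real symmetric, with $0\leq Z\leq\re A^*A$. Let $Q$ be the entrywise product of $Z$ and $\sigma Z\sigma$, and $P_0$ be its spectral projection on $[0,\delta_0]$. Then:
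$$\Tr(P_0P_{\ker A})\leq N-\frac12\Tr Z+\beta N$$
\end{lemma}

\begin{proof}
Call a matrix local if, for each $\varepsilon>0$, it is within $\varepsilon$ in norm of a matrix whose absolute row and column sums are bounded in terms of $\varepsilon,\beta$ only. Locality is preserved by products, and by fixed continuous functions of symmetric matrices. By \eqref{frame}, a local matrix $R$ satisfies $\Tr(RA^*A)=\Tr R+o(N)$.

The matrix $Q$ is positive, and is local since $\sum_lZ_{jl}^2\leq4$. Let $\Pi=\chi(Q)$, with $\chi$ continuous and $1_{[0,\delta_0]}\leq\chi\leq1_{[0,2\delta_0]}$ on $\mathbb R_+$. Since $P_{\ker A}=1-A^*A/2$, the trace to be estimated is at most $\frac12\Tr\Pi+o(N)$.

Take $\delta_0=c^3$, with $c$ small. Let $\omega$ be a centered Gaussian vector of covariance $\sigma Z\sigma$, and $D=\diag(\omega)$. Then:
$$\E\Tr(ZD\Pi D)=\Tr(Q\Pi)\leq4c^3N$$

Let $D'$ be obtained from $D$ by replacing by $c$ the entries whose modulus is outside $[c,1/c]$. Since $\omega_j$ has variance $Z_{jj}\leq2$:
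$$\E\|Z^{1/2}(D'-D)\|_2^2=\sum_jZ_{jj}\,\E(D'_{jj}-\omega_j)^2\leq Cc^3N$$

So $\Tr(ZD'\Pi D')\leq Cc^3N$ for some $\omega$. The matrix $R=\min(c^{-2}D'\Pi D',1)$ is then local, with $\Tr(RZ)\leq CcN$. Also $\Tr R\geq\Tr\Pi$, because $D'^2\geq c^2$. Thus:
\begin{align*}
\Tr\Pi&\leq\Tr(RZ)+\Tr\big(R(\re A^*A-Z)\big)+o(N)\\
&\leq CcN+2N-\Tr Z+o(N)
\end{align*}

With $c$ small enough, this gives the result.
\end{proof}

Let $n_x(\eta)\in[0,2]$ be $1/N$ times the number of singular values of $L_x$ which are at most $\eta$. In the two estimates below this quantity appears with opposite signs. Balls are taken with respect to $|\cdot|_N$.

\begin{lemma}\label{scale}
Let $\rho\in(0,1/2)$, and let $\Lambda,N$ be large enough, in terms of $\rho$. Let $x\in E_\varepsilon$ and $\Lambda\varepsilon\leq\eta\leq1/\Lambda$, and set $B=\{x'\in E_\varepsilon:|x'-x|_N\leq\eta\}$. Each of the following sets is covered by $C^N\rho^{-dN}$ balls of radius $\rho\eta/2$:
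\begin{enumerate}
\item The set $B$, with $d=n_x(\Lambda\varepsilon/\eta)$, provided that $\eta^2\leq\varepsilon$.
\item The set of $x'\in B$ such that $n_{x'}(\Lambda\eta)-n_{x'}(\eta/\Lambda)\leq1/\Lambda$, with $d=1-n_x(\eta/\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose $\delta$ small in terms of $\rho$, and then $\Lambda$ large in terms of $\delta$. Write $A=A_x$, $L=L_x$ and $x'=x(1+i\eta u)$. We have:
$$|u|_N\leq1,\qquad|Au|_N\leq2\varepsilon/\eta,\qquad\im u_j=\eta|u_j|^2/2$$

Since $\sum_{l\geq0}4^l\#\{j:|u_j|>2^l\}\leq2N$, there is $M\in[1,4^{1/\delta}]$ such that the set $S=\{j:|u_j|>M\}$ satisfies $M^2|S|\leq\delta N$. Decompose
$$u=\theta+u_S+e$$
where $u_S$ is the restriction to $S$, and $\theta$ is the real part of the rest. Then $\|\theta\|_\infty\leq M$ and $\|e\|_\infty\leq\eta M^2$.

There are at most $4^N$ sets $S$, so we can fix $S$. It is enough to show that $\theta$ is within $\rho/8$ of a real subspace depending only on $x,S$, of dimension at most $(d+C\rho)N$. Indeed, we can then take a net in the sum of this subspace and of $\mathbb C^S$, and use $\rho^{-\rho}\leq2$.

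(1) Here $|L\theta+Au_S|_N\leq CM^2\varepsilon/\eta$. Invert $L$ on its singular values exceeding $\Lambda\varepsilon/\eta$. This shows that $\theta$ is within $CM^2/\Lambda$ of the span of the remaining right singular vectors, and of a fixed image of $\mathbb C^S$, as required.

(2) Let $P$ be the real orthogonal projection onto the left singular vectors of $L$ with singular value at most $\eta/\Lambda$. Set $T=PiL$, $Z=T^tT$ and $\Phi=\sigma T^t$. Then $Z\leq\re A^*A$. For $y$ in the range of $P$ we have $A^*y=L^ty+iT^ty$, with $\|L^ty\|\leq\eta\|y\|/\Lambda$. So the first two relations in \eqref{frame} give:
$$\Tr Z\geq(2-\Lambda^{-2})\,n_x(\eta/\Lambda)N,\qquad\|L\Phi\|\leq\sqrt2\,\eta/\Lambda$$

With $Q$ as in Lemma \ref{schur}, we claim that:
\begin{equation}\label{second}
\theta^tQ\theta=\|T\diag(\theta)\Phi\|_2^2\leq C\delta N
\end{equation}

Let $L'=L_{x'}=L+i\eta A\diag(u)$, and let $P'$ be the projection onto its right singular vectors with singular value at most $\eta/\Lambda$. The rows of $\Phi$ being bounded, $\|L'\Phi\|_2\leq C\eta\sqrt N$. By assumption $L'$ has at most $N/\Lambda$ singular values in $(\eta/\Lambda,\Lambda\eta]$. Hence:
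$$\|(1-P')\Phi\|_2^2\leq CN/\Lambda$$

On the other hand $\|P(L'-L)P'\|\leq2\eta/\Lambda$, that is, $\|PiA\diag(u)P'\|\leq2/\Lambda$. So $T\diag(\theta)P'$, which has norm at most $\sqrt2M$, is within $CM^2/\Lambda$ in norm of an operator of rank at most $|S|$. Therefore:
$$\|T\diag(\theta)P'\|_2^2\leq2M^2|S|+CM^4N/\Lambda^2\leq C\delta N$$

These two estimates prove \eqref{second}.

Now apply Lemma \ref{schur} with $\beta=\rho$. By \eqref{second}, $\theta$ is within $C\sqrt{\delta/\delta_0}$ of the range of $P_0$. Since $|Au|_N\leq2/\Lambda$, it is also within $CM^2/\Lambda$ of $\ker A+\mathbb C^S$. Let $P_1$ be the projection onto this latter space, and set $R=P_0(\re P_1)P_0$. Then $0\leq R\leq1$, and by our choice of the parameters:
$$\theta^t(1-R)\theta\leq\rho^3N/64,\qquad\Tr R\leq\Tr(P_0P_{\ker A})+|S|\leq(d+2\rho)N$$

Thus $\theta$ is within $\rho/8$ of the spectral subspace of $R$ for $[1-\rho,1]$, whose dimension is at most $\Tr R/(1-\rho)\leq(d+C\rho)N$.
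\end{proof}

By \eqref{rot}, the next result completes the proof of Theorem B.

\begin{theorem}
For any $\beta>0$ there is $\varepsilon_0>0$, independent of the sequence of Hadamard matrices, such that for any fixed $\varepsilon<\varepsilon_0$:
$$\limsup_{N\to\infty}\frac1N\log P(E_\varepsilon)\leq\Big(\frac32-\beta\Big)\log\varepsilon$$
\end{theorem}

\begin{proof}
Fix $\rho$, and take $\Lambda=\rho^{-r}$ as in Lemma \ref{scale}, with $r$ integer. By monotonicity it is enough to treat $\varepsilon=\rho^{2m}$, with $m$ a large integer. We split $E_\varepsilon$ according to the values of the numbers $n_j=n_x(\rho^j)$, for $0\leq j\leq2m$. There are at most $(2N+1)^{2m+1}$ classes, and we fix one of them.

This class is covered by $C^N$ balls of radius $1$, centered at its points. Passing from such a covering of radius $\rho^j$ to one of radius $\rho^{j+1}$ multiplies the number of balls by at most $C^N\rho^{-d_jN}$. We can always take $d_j=4$, and by Lemma \ref{scale} we can take:
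$$d_j=\begin{cases}
1-n_{j+r}&{\rm if}\ r\leq j<m\ {\rm and}\ n_{j-r}-n_{j+r}\leq1/\Lambda\\
n_{2m-j-r}&{\rm if}\ m\leq j\leq2m-r
\end{cases}$$

The sequence $n_j$ being nonincreasing, with values in $[0,2]$, the gap condition fails for at most $4r\Lambda$ values of $j$. In the sum over $j$ the terms $n_j$ cancel, up to a number of them depending only on $\rho$. So:
$$\sum_{j<2m}d_j\leq m+C_\rho$$

A ball of radius $\varepsilon$ has probability at most $(C\varepsilon)^{2N}$. We obtain:
$$\limsup_{N\to\infty}\frac1N\log P(E_\varepsilon)\leq3m\log\rho+Cm+C_\rho$$

Since $3m\log\rho=\frac32\log\varepsilon$, it remains to take $\rho$ small, and then $m$ large.
\end{proof}

\section{Concluding remarks}

At the scale $N^{3/2}$, the Haar law is a lower envelope for the glows, and the matrices which come from groups can be exponentially brighter. Three questions are left open.
\begin{enumerate}
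\item For the Walsh matrices we have found the edge exponent, but not the rate at a given $t$. For the Fourier matrices of prime order we only know that the exponent lies between $3/4$ and $7/8$.

\item Does the inequality in Theorem A hold for all unitary matrices? Applied to direct sums of copies of one matrix, such an extension would imply the theorem in \cite{iwo}, and so would be a quantitative form of it.

\item In all our results $N\to\infty$ comes before $t\to1$. Counting the exact $G$-patterned Hadamard matrices calls for the opposite order of limits, which our methods do not reach.
\end{enumerate}

\end{document}
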